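# The Price of Convexity in Treatment Targeting by AUUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the Uplift Curve (AUUC) can be written in terms of two ranking risks, one on the treated group and one on the control group with reverted labels. The AUUC-max method of Betlei, Diemert and Amini minimizes a convex surrogate of these risks. We determine how far a better surrogate can improve this method.

Let $G^*$ be the best possible AUUC gain over random targeting, and let $y\le 1/2$ be the outcome rate. We construct a randomized trial with three customer types on which every differentiable convex surrogate, under every norm constraint, keeps only a fraction $O(y+\sqrt{G^*/y})$ of this gain. For unrestricted scores, we prove a matching guarantee for every such surrogate with positive curvature at the origin. The worst-case gain over all outcome rates is therefore of order exactly $(G^*)^{4/3}$. We also find two sharp constants. At rate $y$, the best fraction that a differentiable surrogate can guarantee is $y/(2-y)$, attained by the logistic loss. If nondifferentiable surrogates and post-processing are allowed, the best fraction over all trials is $1/2$, attained by rounding the hinge solution.

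## 1 Introduction

An advertiser or a physician with a limited budget ranks individuals by predicted benefit and treats the top of the list. The AUUC averages the effect of this policy over all budgets. Its excess over the AUUC of a random list, which we call the *gain*, measures what the model contributes.

**From a metric to a convex program.** Building on [2], Betlei, Diemert and Amini [1] express the AUUC through one bipartite ranking risk per arm of the trial. Reverting the control labels gives both risks the same sign, so that replacing the ranking loss by a convex surrogate yields a convex program. They study generalization, and compare a logistic and a polynomial surrogate experimentally. This leaves open what the surrogate itself costs.

One might expect it to cost nothing. For a single bipartite ranking problem, both of these surrogates recover an optimal ranking from unlimited data [3, 4]. We show that adding the two arms destroys this property, and we measure by how much.

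**Illustrative example.** Consider three types of customers. Type 1 is a small group that sometimes buys when treated, and never otherwise. Type 2 is the majority, which almost never buys and is almost unaffected. Type 3 buys anyway and is slightly put off by the treatment. The right order is 1, 2, 3.

Every training pair between types 1 and 2 favors type 1. These pairs push type 2 down, and with suitable proportions they push it below type 3 for every differentiable convex surrogate. The harm done to type 3 then cancels the benefit to type 1 near the top of the list, and the rest of the uplift curve is nearly that of a random ranking.

**Why measure the retained gain?** An example of inconsistency does not tell us whether a method is nearly optimal or nearly useless. Absolute AUUC differences are also hard to interpret, because the gains themselves are small: about $0.008$ and $0.001$ on the two marketing benchmarks of [1]. We therefore ask how much of the available gain is kept, as a function of the outcome rate and of that gain.

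**Our contributions.**

- **(a)** Theorem 1 gives a trial that defeats all differentiable convex surrogates and all norm constraints simultaneously. No tuning of these choices repairs it (Section 3.2).
- **(b)** Theorem 2 gives a matching guarantee on every trial. This determines the worst-case gain up to constants and yields the exponent $4/3$ (Section 3.3).
- **(c)** Theorems 3 and 4 give the sharp constants $y/(2-y)$ and $1/2$ (Section 3.4).

## 2 Background

**Notations.** A *trial* consists of a law $\mu$ for the features $X$ and two functions $p$ and $q$. These are the conditional probabilities of a positive outcome under treatment ($T$) and control ($C$). Assignment is independent of $X$. The treatment effect is $\tau=p-q$, with mean $\bar\tau$. The outcome rates $\bar y^T=\mathbb Ep$ and $\bar y^C=\mathbb Eq$ are assumed to lie in $(0,1)$. We set
$$\lambda^g=\bar y^g(1-\bar y^g),\qquad \lambda=\lambda^T+\lambda^C\le 1/2 .$$
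A *score* is a bounded measurable function $f$. For functions of the features, a prime denotes evaluation at an independent copy $X'$, so $f-f'$ means $f(X)-f(X')$.

**The gain of a score.** Define the midrank $r_f(x)=\mu(f<f(x))+\frac12\mu(f=f(x))$. At budget $u$, the uplift curve equals $\mathbb E[\tau\,\mathbf 1\{X\text{ is in the top fraction }u\}]$, with ties broken at random. Its area is $\mathrm{AUUC}(f)=\mathbb E[\tau r_f]$, and a random ranking has area $\bar\tau/2$.

**Definition 1 (Gain).** The gain of $f$ and the optimal gain are
$$G(f)=\operatorname{Cov}(\tau,r_f)=\tfrac14\mathbb E[(\tau-\tau')\operatorname{sgn}(f-f')],\qquad G^*=G(\tau)=\tfrac14\mathbb E|\tau-\tau'|.$$

**The AUUC-max objective.** After reverting the control labels, let $P^g$ and $N^g$ be the feature laws of the positives and negatives in arm $g$. Let $\pi^g$ be the proportion of positives, so that $\mu=\pi^gP^g+(1-\pi^g)N^g$. The population objective is
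$$L_s(f)=\sum_{g\in\{T,C\}}\lambda^g\,\mathbb E_{X_+\sim P^g,\,X_-\sim N^g}\,s\big(f(X_+)-f(X_-)\big)=\mathbb E[w\,s(f-f')],\tag{1}$$
where $w=w(X,X')=p(1-p')+(1-q)q'$.

AUUC-max minimizes the empirical objective over linear scores $\mathbf v^\top x$ with $\|\mathbf v\|\le\Lambda$. Its complexity penalty is constant for fixed $\Lambda$. The weights $\lambda^g$ come from the decomposition of the AUUC in [1], although the final program there omits them. They are equal in all our examples, so our negative results cover both versions.

With $S(x,x')=w(x,x')+w(x',x)$, we have
$$w(X,X')-w(X',X)=\tau-\tau',\qquad |\tau-\tau'|\le S,\qquad \mathbb Ew=\lambda .\tag{2}$$
Together with $|\tau-\tau'|\le|\tau-\bar\tau|+|\tau'-\bar\tau|$, this gives
$$G^*\le\lambda/2,\qquad G^*\le\mathbb E(\tau-\bar\tau)_+ .\tag{3}$$

**Definition 2 (Surrogates).** A *surrogate* is a convex function $s:\mathbb R\to[0,\infty)$ with $s(z)<s(0)$ for some $z>0$. It is *smooth* if it is differentiable. It is *curved* if, in addition, $s''(0)$ exists and is positive. We always multiply $s$ by a constant so that $-1\in\partial s(0)$.

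The logistic and cubic polynomial surrogates of [1] are curved, as are the exponential and square losses. The hinge loss $(1-z)_+$ is not smooth.

Since (1) need not attain its infimum, our guarantees also cover approximate solutions.

**Definition 3 (Stationarity).** For smooth $s$, a score $f$ is *$\varepsilon$-stationary* if $\big|\frac{d}{dt}L_s(f+t\psi)|_{t=0}\big|\le\varepsilon$ for every measurable $\psi$ with values in $[0,1]$.

A minimizer over all scores is $0$-stationary.

## 3 On the Gain Retained by Convex Surrogates

We first interpret stationarity as a flow from high scores to low scores (Section 3.1). We then construct the hard trial (Section 3.2), prove that it is worst possible up to constants (Section 3.3), and find the sharp constants (Section 3.4). Section 3.5 discusses earlier work. Complete proofs are in the Appendix.

### 3.1 Connection between the Gain and a Flow

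For smooth $s$, let $k(z)=1+\frac{ds}{dz}(z)$. This function is nondecreasing and $k(0)=0$. Define
$$J=w(X,X')\,k(f-f')-w(X',X)\,k(f'-f).$$

**Proposition 1.** *The kernel $J$ is antisymmetric, and $J\ge0$ whenever $f\ge f'$. A score is $\varepsilon$-stationary if and only if*
$$\big|\operatorname{Cov}(\tau,\psi)-\mathbb E[J\psi]\big|\le\varepsilon\quad\text{for all }\psi\text{ with values in }[0,1].\tag{4}$$
*For the logistic surrogate $s(z)=2\ln(1+e^{-z})$, every score is $\varepsilon$-stationary with $\varepsilon=\sqrt{\lambda\,(L_s(f)-\inf L_s)}$.*

Taking $\psi=r_f$ shows that the gain of a minimizer is the total flow, weighted by the distance it travels in rank. The next proposition controls this distance.

Fix an arm and omit its superscript. For an integer-valued score $h$ and independent $X_+\sim P$, $X_-\sim N$, let $\sigma=\operatorname{sgn}(h(X_+)-h(X_-))$. Set $M(h)=\mathbb E|\sigma|$ and $D(h)=\pi\alpha+(1-\pi)\beta$, where
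$$\alpha=\mathbb E\big[P(h<h(X_-))^2+P(h>h(X_-))^2\big],$$
$$\beta=\mathbb E\big[N(h<h(X_+))^2+N(h>h(X_+))^2\big].$$

**Proposition 2.**

1. *If $h$ is a nondecreasing function of $f$, then $\mathbb E[\sigma\,(r_f(X_+)-r_f(X_-))]\ge D(h)/2$.*
2. *For every score $e$, $\mathbb E[\sigma\,(r_e(X_+)-r_e(X_-))]\le M(h)-D(h)/2$.*
3. *$D(h)\ge\min(\pi,1-\pi)\,M(h)$.*
4. *If $h$ is an indicator with variance $v$ under $\mu$, then $D(h)\ge\max\{v^2,\ \pi(1-\pi)v\}$.*

*Sketch of proof.* The first two parts hold because a set of mass $m$ cannot occupy less than $m$ of the ranking. The third follows from an inequality on the signs of two positives against two negatives. The fourth is a direct computation.

### 3.2 One Trial for All Smooth Surrogates

Given $y,\theta,m_1,a$, put
$$U=m_1a,\quad m_3=y-\theta U,\quad m_2=1-m_1-m_3,\quad b=\frac{\theta U}{m_2},\quad c=\frac{(1-\theta)U}{m_3}.$$

**Table 1. The three-type trial.**

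| Type | Features | Mass | $p$ | $q$ | Mass $\times\ \tau$ |
|---|---|---|---|---|---|
| 1 | $(1,0)$ | $m_1$ | $a$ | $0$ | $U$ |
| 2 | $(0,1)$ | $m_2$ | $0$ | $b$ | $-\theta U$ |
| 3 | $(0,0)$ | $m_3$ | $1-c$ | $1$ | $-(1-\theta)U$ |

Both outcome rates equal $y$. Linear scores realize every ranking of the types for every $\Lambda>0$, so the model class always contains an optimal ranking.

**Theorem 1.** *Let $0<y\le1/2$ and $0<\theta\le(1-y)/2$. Take $m_1=\theta$ and $a=\theta y$ in Table 1, and let $\zeta=y(1-\theta^3)+2\theta-\theta^2$, which is less than $1$. For every smooth surrogate $s$ and every $\Lambda\in(0,\infty]$, the objective $L_s$ has a minimizer over linear scores with $\|\mathbf v\|\le\Lambda$. Every such minimizer $f$ satisfies*
$$G(f)=\frac{\theta^2y}{2}\,\zeta,\qquad\text{whereas}\qquad G^*=\frac{\theta^2y}{2}\,(2-\zeta).$$
*Almost surely, once both arms of an i.i.d. sample are large enough, the same holds for all empirical minimizers, simultaneously for all $s$ and $\Lambda$.*

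*Sketch of proof.* The norm constraint acts as additional flow to or from type 3. If type 2 were not below type 3, it could not receive its required share $\theta$ of the flow leaving type 1. This forces the order 1, 3, 2, using only the monotonicity of $k$.

The case $\Lambda=\infty$ covers unrestricted scores, since adding a constant to a score changes nothing. The retained fraction $\zeta/(2-\zeta)$ tends to $y/(2-y)$ as $\theta\to0$. The absolute loss can also be of the largest possible order. At $\theta=1/8$ it is at least $y/256$, while (3) gives $G^*\le y$ on every trial with these rates.

### 3.3 A Matching Guarantee

**Theorem 2.** *For every curved surrogate $s$ there is $c_s>0$ such that, on every trial, every $\varepsilon$-stationary score satisfies*
$$G(f)\ \ge\ c_s\,G^*\Big(\lambda+\sqrt{G^*/\lambda}\Big)-2\varepsilon .$$

*Sketch of proof.* Center $f$ at a median and clip it. A small gain forces two moments of the clipped score to be small: its second moment, and its first moment weighted by distance from the end of the ranking. Interpolating between them bounds its mean absolute value, which in turn bounds $G^*$. The second-moment estimate uses $|\tau-\tau'|\le S$: individuals with different effects must be compared by the objective.

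**Corollary 1.** *Let $s$ be curved, and consider minimizers of $L_s$ over all scores.*

1. *Let $0<y\le1/2$ and $0<\gamma\le y/32$. Over trials with both outcome rates equal to $y$ and $G^*=\gamma$,*
$$\frac{c_s}{\sqrt2}\Big(y+\sqrt{\gamma/y}\Big)\ \le\ \inf\frac{G(f)}{G^*}\ \le\ y+3\sqrt{\gamma/y}.$$
2. *Let $0<\gamma\le1/54$. Over all trials with $G^*=\gamma$,*
$$c_s\,\gamma^{4/3}\ \le\ \inf G(f)\ \le\ 4\,\gamma^{4/3}.$$

*Both upper bounds hold for every smooth surrogate.*

Thus the two surrogates of [1] have the same worst-case behavior up to constants, and no smooth surrogate improves on its order.

### 3.4 Sharp Constants

**Theorem 3.** *Suppose $\bar y^T,\bar y^C\in[y,1-y]$. For the logistic surrogate, every $\varepsilon$-stationary score satisfies*
$$G(f)\ge\frac{y}{2-y}\,G^*-\frac43\,\varepsilon .$$
*For every $y\in(0,1/2]$, no smooth surrogate guarantees a larger fraction at its minimizers.*

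*Sketch of proof.* The logistic flow is an average of sign flows, obtained by rounding $f$ to a random grid. Proposition 2 applies to each of them. Optimality follows from Theorem 1.

Even with balanced outcomes, the best guarantee is one third of the gain. One can try to do better by using a nondifferentiable surrogate, or by transforming the fitted score, for instance by binning or recalibrating it. The next result gives the exact limit of these options over all trials.

**Theorem 4.**

1. *For every surrogate $s$, every $y\in(0,1/2]$ and every $\epsilon>0$, there is a trial with both rates $y$ and $G^*>0$ on which some minimizer $f$ of $L_s$ satisfies*
$$G(\chi\circ f)\le\Big(\frac1{2-y}+\epsilon\Big)G^*\quad\text{for every }\chi:\mathbb R\to\mathbb R .$$
2. *Let $s$ be the hinge loss and let $\xi$ be one uniform draw from $[0,1]$, shared by all individuals. On every trial, every score satisfies*
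$$\mathbb E_\xi\,G(\lfloor f+\xi\rfloor)\ge\tfrac12G^*-\tfrac12\big(L_s(f)-\inf L_s\big).$$

*Hence the best fraction guaranteed over all trials by a surrogate with post-processing is exactly $1/2$.*

*Sketch of proof.* For the first part, we tune Table 1 until a minimizer ties types 2 and 3. For the second, random rounding preserves the expected hinge loss, and on integers the hinge loss dominates $1-\operatorname{sgn}$.

### 3.5 Related Works

**Two-AUC objectives.** Kuusisto et al. [2] optimize a combination of two AUCs with a support vector machine. The objective studied here is from [1]. The generalization analysis there concerns estimation error. We do not use it, and the loss in Theorem 1 persists with unlimited data. Lukasik et al. [11] characterize the maximizers of weighted sums of exact AUCs.

**Consistency of pairwise surrogates.** Gao and Zhou [3] prove AUC consistency for convex, differentiable, nonincreasing losses with negative slope at zero; see also Uematsu and Lee [4].

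The closest negative results are those of Duchi, Mackey and Jordan [5] for preference graphs and of Gao and Zhou [6] for multilabel ranking; see also [8]. Forcing a wrong order through first-order conditions on a few items is their idea. Dembczyński et al. [7] emphasize the multilabel analogue of the first identity in (2). These negative results establish inconsistency for broader families of pairwise weights. Ours must realize the weights by a two-arm trial, and they quantify the failure with matching guarantees.

**Guarantees without consistency.** Struminsky et al. [9] bound the calibration function of an inconsistent quadratic surrogate in structured prediction. Ben-David et al. [10] show that the hinge loss is essentially the best convex loss for margin-based linear classification. Theorem 4 has a similar flavor. The random grids in Theorem 3 are those of Rahimi and Recht [14], and the interpolation in Theorem 2 is a standard Carlson-type argument.

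**Consistent alternatives.** Our lower bounds concern objectives that form pairs within each arm. If the arms are equally weighted and cross-arm pairs are added, the weight becomes $(1+\tau)(1-\tau')$. This is a single bipartite problem with posterior $(1+\tau)/2$, the class variable transformation of [13], and the consistency theorem of [3] applies. The two-stage Rank-Learner [12] also has correct population minimizers when given the true nuisance functions.

## 4 Numerical illustration

Table 2 evaluates the formulas of Theorem 1. The first two rows use the outcome rates, and approximately the gains, obtained from the results of [1] on the Hillstrom and Criteo data. They show what can happen at these scales, and are not measurements on those datasets.

**Table 2. Gain of every smooth surrogate on the trial of Theorem 1.**

| $y$ | $\theta$ | $G^*$ | $G(f)$ | Fraction kept |
|---|---|---|---|---|
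| 0.129 | 0.30 | $7.9\cdot10^{-3}$ | $3.7\cdot10^{-3}$ | 47% |
| 0.049 | 0.17 | $1.2\cdot10^{-3}$ | $2.5\cdot10^{-4}$ | 22% |
| 0.010 | 0.05 | $2.4\cdot10^{-5}$ | $1.3\cdot10^{-6}$ | 5.7% |

## 5 Conclusion and future works

The decomposition of the AUUC into two ranking risks is exact, but its convex relaxation can lose almost all of the gain when outcomes are rare and effects are weak. We determined the worst-case gain up to constants for all curved surrogates, and found the best guaranteed fractions with and without post-processing.

Our guarantees concern unrestricted scores, and misspecified model classes remain to be studied. It is also open where the best post-processed fraction lies between $1/2$ and $1/(2-y)$ at a fixed rate $y$.

## Appendix: Proofs

We use the following fact twice. In either arm, every bounded $\psi$ satisfies
$$\mathbb E\big(\psi(X_+)-\psi(X_-)\big)^2\ge\operatorname{Var}_\mu\psi .\tag{5}$$
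Indeed, let $V_P,V_N$ be the variances of $\psi$ under $P,N$, and let $d$ be the difference of its means. The left side is $V_P+V_N+d^2$, and the right side is $\pi V_P+(1-\pi)V_N+\pi(1-\pi)d^2$.

### Proof of Proposition 1

Antisymmetry is immediate. The sign property follows from $k\ge0$ on $[0,\infty)$ and $k\le0$ on $(-\infty,0]$. Since $f$ and $\psi$ are bounded, we may differentiate under the expectation. Exchanging $X$ and $X'$ in the terms containing $\psi'$, and using (2), gives
$$\frac d{dt}L_s(f+t\psi)\Big|_{t=0}=\mathbb E\big[w\,(k(f-f')-1)(\psi-\psi')\big]=\mathbb E[J\psi]-\operatorname{Cov}(\tau,\psi).$$
Call this derivative $d$. The logistic surrogate has $s''\le1/2$, so
$$\inf L_s\le L_s(f+t\psi)\le L_s(f)+td+\lambda t^2/4 .$$
Taking $t=-2d/\lambda$ gives $d^2\le\lambda(L_s(f)-\inf L_s)$. ∎

### Proof of Proposition 2

For a given score, let $r^P$ and $r^N$ be its midranks with respect to $P$ and $N$. Its midrank under $\mu$ is $r=\pi r^P+(1-\pi)r^N$. For any measurable set $A$, counting only pairs inside $A$ gives
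$$\int_Ar^N\,dN\ge\tfrac12N(A)^2,\qquad\int_A(1-r^N)\,dN\ge\tfrac12N(A)^2.\tag{6}$$
The first is an equality if all points of $A$ score strictly below all points outside $A$. The second is an equality if they score strictly above. The same statements hold for $P$.

**Part 1.** Fix $X_+$ and let $A=\{h<h(X_+)\}$. Then $r^N(X_+)\ge N(A)$, so the equality case of (6) gives
$$\int_A\big(r^N(X_+)-r^N\big)\,dN\ge\tfrac12N(A)^2 .$$
The set $\{h>h(X_+)\}$ is treated in the same way with $1-r^N$. Averaging over $X_+$ gives $\mathbb E[\sigma(r^N(X_+)-r^N(X_-))]\ge\beta/2$. Conditioning on $X_-$ instead gives $\mathbb E[\sigma(r^P(X_+)-r^P(X_-))]\ge\alpha/2$. Add these with weights $1-\pi$ and $\pi$.

**Part 2.** With $r=r_e$, we have
$$|\sigma|-\sigma\big(r(X_+)-r(X_-)\big)=\mathbf 1_{\sigma=1}\big[(1-r(X_+))+r(X_-)\big]+\mathbf 1_{\sigma=-1}\big[r(X_+)+(1-r(X_-))\big].$$
For the terms $r(X_-)$ and $1-r(X_-)$, condition on $X_+$ and use $r\ge(1-\pi)r^N$ and $1-r\ge(1-\pi)(1-r^N)$. By (6), they contribute at least $(1-\pi)\beta/2$ in expectation. Symmetrically, the other two terms contribute at least $\pi\alpha/2$.

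**Part 3.** It suffices to prove $\alpha+\beta\ge M(h)$. Draw independent values $H_1,H_2$ of $h$ under $P$ and $K_1,K_2$ of $h$ under $N$. Form the $2\times2$ matrix $\sigma_{ij}=\operatorname{sgn}(H_i-K_j)$, and define:

- $\ell$, the number of rows and columns whose two entries are equal and nonzero;
- $n$, the number of nonzero entries;
- $\rho=\sigma_{11}\sigma_{22}+\sigma_{12}\sigma_{21}$;
- $\omega=2$ if $H_1=H_2\ne K_1=K_2$; $\omega=-1$ if $\{H_1,H_2\}=\{K_1,K_2\}$ and this set has two elements; and $\omega=0$ otherwise.

Then $\mathbb E\ell=2(\alpha+\beta)$, $\mathbb En=4M(h)$ and $\mathbb E\rho=2(\mathbb E\sigma)^2\ge0$. Writing $P_i=P(h=i)$ and $N_i=N(h=i)$, we also have
$$\mathbb E\omega=2\sum_{i\ne j}P_i^2N_j^2-4\sum_{i<j}P_iP_jN_iN_j=2\sum_{i<j}(P_iN_j-P_jN_i)^2\ge0 .$$
It remains to check that $2\ell-n\ge\rho+\omega$ in every case. By transitivity, $n=1$ is impossible, as is a checkerboard of nonzero signs. When $n=3$ we may assume $\sigma_{11}=0$, and then $\sigma_{12}=\sigma_{21}$ forces $\sigma_{22}$ to have the same sign. The possible cases are therefore these.

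| Case | $2\ell-n$ | $\rho$ | $\omega$ |
|---|---|---|---|
| $n=4$, all signs equal | $4$ | $2$ | $\le2$ |
| $n=4$, exactly three equal | $0$ | $0$ | $0$ |
| $n=4$, two of each sign | $0$ | $-2$ | $0$ |
| $n=3$, $\sigma_{12}=\sigma_{21}$ | $1$ | $1$ | $0$ |
| $n=3$, $\sigma_{12}=-\sigma_{21}$ | $-1$ | $-1$ | $0$ |
| $n=2$, zeros in one row or column | $0$ | $0$ | $0$ |
| $n=2$, zeros on a diagonal | $-2$ | $-1$ | $-1$ |
| $n=0$ | $0$ | $0$ | $0$ |

**Part 4.** Here $M(h)=\mathbb E(h(X_+)-h(X_-))^2\ge v$ by (5), so Part 3 gives $D(h)\ge\pi(1-\pi)v$.

Let $d=|P_1-N_1|$. Expanding the definitions gives $\alpha=N_1(1-N_1)+d^2$ and $\beta=P_1(1-P_1)+d^2$. The mass $\mu(h=1)$ lies between $P_1$ and $N_1$, and $t\mapsto t(1-t)$ is $1$-Lipschitz on $[0,1]$. Hence
$$\min(\alpha,\beta)\ge(v-d)_++d^2\ge v^2 .$$
The last step is clear for $d\ge v$. For $d<v$ it follows from $v^2-d^2\le v-d$. ∎

### Proof of Theorem 1

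**The trial.** For any valid parameters in Table 1, let $x_i$ be the features of type $i$, and write $f_i=f(x_i)$ and $W_{ij}=m_im_jw(x_i,x_j)$. Then $L_s(f)=\sum_{i,j}W_{ij}s(f_i-f_j)$, with
$$W_{21}=0,\quad W_{12}=U(m_2+\theta m_1),\quad W_{13}=m_1m_3(1+ac),\quad W_{31}=m_1m_3(1-a)(1-c).\tag{7}$$
By (2) and $\bar\tau=0$, the numbers $d_i=\sum_j(W_{ij}-W_{ji})$ are
$$(d_1,d_2,d_3)=(U,\,-\theta U,\,-(1-\theta)U).$$
A score with midranks $r_i$ has gain $\sum_id_ir_i=U[(r_1-r_3)+\theta(r_3-r_2)]$. With $\zeta=m_1+m_3+\theta(1-m_1)$, this gives
$$G(f)=\begin{cases}U\zeta/2&\text{if }f_1>f_3>f_2,\\ U/2&\text{if }f_1>f_2=f_3,\\ U(2-\zeta)/2&\text{if }f_1>f_2>f_3.\end{cases}\tag{8}$$

For the parameters of the theorem, $U=\theta^2y$, $m_3=y(1-\theta^3)$ and $m_2\ge(1-y)/2\ge\theta$. Thus $b\le\theta^2y<1$ and $c=\theta^2/(1+\theta+\theta^2)<1$, so the trial is valid. The value of $\zeta$ is as stated, and $\zeta<y+2\theta\le1$. Type 1 has the largest effect, so (8) gives $G^*=U(2-\zeta)/2$.

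By (7), $W_{12}<U$ and $W_{13}\ge U(1-\theta^3)/\theta$. Consequently
$$W_{21}=0,\qquad d_2<0,\qquad d_3<0,\qquad W_{12}|d_3|<W_{13}|d_2| .\tag{9}$$

**Minimizers.** A linear score has $(f_1,f_2,f_3)=(v_1,v_2,0)$. The weights $W_{13},W_{31},W_{23},W_{32}$ are positive, $s\ge0$, and $s(z)\to\infty$ as $z\to-\infty$. The objective is therefore coercive in $\mathbf v$, and minimizers exist.

Fix a minimizer and put $J_{ij}=W_{ij}k(f_i-f_j)-W_{ji}k(f_j-f_i)$. Then $\partial L_s/\partial f_i=\sum_jJ_{ij}-d_i$. The first-order conditions on the ball give a multiplier $\nu\ge0$, with $\nu=0$ if $\Lambda=\infty$, such that
$$J_{12}+I_1=d_1,\qquad-J_{12}+I_2=d_2,\qquad\text{where }I_i=J_{i3}+\nu f_i .$$
Adding them gives $I_1+I_2=|d_3|$. Note that $I_i\ge0$ if $f_i\ge0$, and $I_i\le0$ if $f_i\le0$.

Suppose $f_2\ge0$. Then $I_2\ge0$, so $J_{12}\ge|d_2|>0$ and hence $f_1>f_2\ge0$. It follows that
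$$|d_2|\le W_{12}k(f_1-f_2)\le W_{12}k(f_1),\qquad W_{13}k(f_1)\le I_1\le|d_3| ,$$
which contradicts (9). Hence $f_2<0$. Then $I_2\le0$, so $I_1>0$ and $f_1>0$. The order is 1, 3, 2, and (8) gives the gain.

**Samples.** The empirical objective has the same form, with weights that do not depend on $s$ or $\Lambda$. These weights converge almost surely to a positive multiple of $W$, and the empirical $W_{21}$ is zero. So (9) and the positivity conditions eventually hold for them. The argument above used nothing else to determine the order. ∎

### Proof of Theorem 2

We write $\lesssim$ for inequality up to a factor depending only on $s$.

**Normalization.** Replacing $s(z)$ by $s(z_0z)/z_0$ and $f$ by $f/z_0$ changes neither $J$ nor the ranking. Since $k$ is monotone and $k(z)/z$ has a positive limit at zero, we may choose $z_0>0$ so that, for some $\kappa,K>0$,
$$|k(z)|\ge\kappa\min(|z|,1)\ \text{ for all }z,\qquad|k(z)|\le K|z|\ \text{ for }|z|\le2 .$$
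The two terms of $J$ never cancel, so
$$|J|\ge\kappa S\min(|f-f'|,1),\qquad|J|\le KS|f-f'|\ \text{ if }|f-f'|\le2.\tag{10}$$

Break ties using an independent uniform variable. This gives a rank $R$, uniform on $[0,1]$, such that $\mathbb E[R\mid X]=r_f$ and $f$ is almost surely a nondecreasing function of $R$. By conditioning on $X$, (4) extends to functions $\psi$ of $(X,R)$. Subtract a constant from $f$ so that $f\le0$ when $R\le1/2$ and $f\ge0$ when $R\ge1/2$. Define
$$\Gamma=\mathbb E[JR]=\mathbb E\big[|J|\,(R-R')_+\big],\qquad B=\Gamma+\varepsilon .$$
By (4), $B\le G(f)+2\varepsilon$. It therefore suffices to show that $\lambda G^*\lesssim B$ and $(G^*)^{3/2}\lambda^{-1/2}\lesssim B$.

Let $\varphi=\min(f_+,1)$ and $\tilde\varphi=\min(f_-,1)$. The substitution $(p,q,f,R)\mapsto(1-p,1-q,-f,1-R)$ changes the signs of $\tau$ and $J$ and preserves $S$, $\lambda$ and $B$. Each estimate for $\varphi$ below thus has a mirror image for $\tilde\varphi$.

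**Step 1: comparison with the bottom quarter.** Let $Q=\{R\le1/4\}$. If $\varphi>0$ and $R'\le1/4$, then $R-R'\ge1/4$ and $\min(f-f',1)\ge\varphi$. By (10),
$$\mathbb E[S\varphi\mathbf 1_Q']\le4\Gamma/\kappa .\tag{11}$$
By antisymmetry, $\mathbb E[J\mathbf 1_Q]=\mathbb E[J\mathbf 1_Q\mathbf 1'_{Q^c}]\le0$. Hence $\operatorname{Cov}(\tau,\mathbf 1_Q)\le\varepsilon$. For $\psi=\varphi\mathbf 1_{\tau>\bar\tau}$, we have the identity
$$\tfrac14\mathbb E[\psi(\tau-\bar\tau)]=\mathbb E[\psi(\tau-\tau')\mathbf 1_Q']+\mathbb E\psi\cdot\operatorname{Cov}(\tau,\mathbf 1_Q).$$
Using $|\tau-\tau'|\le S$ and (11), we obtain
$$\mathbb E[\varphi\,(\tau-\bar\tau)_+]\lesssim B.\tag{12}$$

Each arm contributes to $S$ the probability that two independent Bernoulli outcomes differ. Therefore $S(X,X')\le S(X,X'')+S(X'',X')$ for a third independent copy $X''$. Multiply by $4\varphi\mathbf 1_Q''$ and take expectations. Since $\mathbb ES=2\lambda$,
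$$\mathbb E[S\varphi]\le16\Gamma/\kappa+8\lambda\,\mathbb E\varphi .\tag{13}$$

**Step 2: the optimal gain.** We claim that
$$G^*\lesssim B+\lambda\,\mathbb E(\varphi+\tilde\varphi).\tag{14}$$
By (3), it suffices to bound the integral of $(\tau-\bar\tau)_+$ over each of the sets
$$F_+=\{f\ge1\},\qquad F_-=\{f\le-1\},\qquad F_0=\{|f|<1\}.$$
The integral over $F_+$ is $\lesssim B$ by (12).

For $F_-$, let $H=\mathbb E[J\mathbf 1_{F_-^c}\mathbf 1'_{F_-}]=-\mathbb E[J\mathbf 1_{F_-}]\ge0$ be the flow into this set. Applying (4) to $\mathbf 1_{F_-}$, and then the mirror image of (12), gives
$$H+\mathbb E[(\tau-\bar\tau)_+\mathbf 1_{F_-}]\le\varepsilon+\mathbb E[(\tau-\bar\tau)_-\mathbf 1_{F_-}]\lesssim B .$$

Finally, apply (4) to the indicator of $F_0\cap\{\tau>\bar\tau\}$. The flow from this set to $F_+$ is nonpositive, and its flow to $F_-$ is at most $H$. So, by (10),
$$\mathbb E[(\tau-\bar\tau)_+\mathbf 1_{F_0}]\le\varepsilon+H+\mathbb E[|J|\mathbf 1_{F_0}\mathbf 1'_{F_0}]\le\varepsilon+H+2K\,\mathbb E[S(\varphi+\tilde\varphi)].$$
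Now (13) and its mirror image prove (14).

**Step 3: the second moment.** The function $\varphi$ is nondecreasing in $f$, and $|\varphi-\varphi'|\le\min(|f-f'|,1)$. By (10) and (5),
$$\mathbb E[J\varphi]=\tfrac12\mathbb E\big[|J|\,|\varphi-\varphi'|\big]\ge\kappa\,\mathbb E[w(\varphi-\varphi')^2]\ge\kappa\lambda\operatorname{Var}\varphi .$$
Since $\varphi$ vanishes with probability at least $1/2$, Cauchy–Schwarz gives $\operatorname{Var}\varphi\ge\frac12\mathbb E\varphi^2$. Also $\mathbb E[J\varphi]\lesssim B$ by (4) and (12). Hence
$$\mathbb E\varphi^2\lesssim B/\lambda .\tag{15}$$

**Step 4: the first moments.** For $0<t<1$, let $h_t=\mathbf 1_{f>t}$ and $u_t=\mathbb Eh_t\le1/2$. The variance $v_t$ of $h_t$ is at least $u_t/2$. Since $\varphi=\int_0^1h_t\,dt$, (10) and Parts 1 and 4 of Proposition 2 give
$$\Gamma\ge\kappa\int_0^1\mathbb E\big[w\,(h_t-h_t')(r_f-r_f')\big]dt\ge\frac\kappa2\int_0^1\sum_g\lambda^g\max\{v_t^2,\lambda^gv_t\}\,dt .$$
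Almost surely $h_t=\mathbf 1_{R>1-u_t}$, so $\int_0^1u_t\,dt=\mathbb E\varphi$ and $\int_0^1u_t^2\,dt=2\,\mathbb E[\varphi(1-R)]$. As $\sum_g(\lambda^g)^2\ge\lambda^2/2$, we conclude that
$$\mathbb E\varphi\lesssim B/\lambda^2,\qquad\mathbb E[\varphi(1-R)]\lesssim B/\lambda .\tag{16}$$

**Step 5: interpolation.** For $u>0$, splitting according to whether $1-R\le u$ gives
$$\mathbb E\varphi\le\sqrt{u\,\mathbb E\varphi^2}+u^{-1}\,\mathbb E[\varphi(1-R)].$$
Take $u=(B/\lambda)^{1/3}$. Then (15) and (16) give $\mathbb E\varphi\lesssim(B/\lambda)^{2/3}$. If $B=0$, this follows directly from (15).

Inserting the two bounds on $\mathbb E\varphi$, and their mirror images, into (14) yields
$$G^*\lesssim B+B/\lambda\qquad\text{and}\qquad G^*\lesssim B+\lambda^{1/3}B^{2/3}.$$
The first gives $\lambda G^*\lesssim B$. The second gives $\min\{G^*,(G^*)^{3/2}\lambda^{-1/2}\}\lesssim B$, and by (3) this minimum equals its second term. ∎

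### Proof of Corollary 1

For the lower bound in Part 1, use Theorem 2 and $y\le\lambda\le2y$. For Part 2, note that $\max\{\lambda,\sqrt{\gamma/\lambda}\}\ge\gamma^{1/3}$ for every $\lambda>0$.

For the upper bounds, the trial of Theorem 1 has $G^*\ge\theta^2y/2$ and $G(f)/G^*\le\zeta\le y+2\theta$. Its optimal gain is continuous in the parameters and tends to zero with $\theta$.

At fixed $y$, every $\gamma\le y/32$ is therefore attained with some $\theta\le1/4$. Then $2\theta\le2\sqrt{2\gamma/y}\le3\sqrt{\gamma/y}$.

Along $y=\theta\le1/3$, every $\gamma\le1/54$ is attained. Then $G(f)\le\frac32\theta^4\le\frac32(2\gamma)^{4/3}\le4\gamma^{4/3}$. ∎

### Proof of Theorem 3

Here $k(z)=\tanh(z/2)$, which is odd and is concave on $[0,\infty)$. For $z\ge0$,
$$k(z)=\int_0^\infty\min(z,t)\,(-k''(t))\,dt,$$
since both sides vanish at zero and have the same derivative. Letting $z\to\infty$ shows that $-t\,k''(t)$ is a probability density on $(0,\infty)$.

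Draw $Z$ from this density and an independent uniform $\xi\in[0,1]$, and set $h=\lfloor f/Z+\xi\rfloor$. This is a nondecreasing function of $f$. Given $Z$, two points receive different values of $h$ with probability $\min(|f-f'|/Z,1)$. Hence $\mathbb E_h\operatorname{sgn}(h-h')=k(f-f')$, and for every bounded $\psi$,
$$\mathbb E[J\psi]=\mathbb E[w\,k(f-f')(\psi-\psi')]=\sum_g\lambda^g\,\mathbb E_h\mathbb E_{P^g\times N^g}\big[\sigma\,(\psi(X_+)-\psi(X_-))\big].$$

Let $\bar M=\sum_g\lambda^g\,\mathbb E_hM^g(h)$. Part 3 of Proposition 2 gives $D^g(h)\ge yM^g(h)$ in both arms. Apply (4) with $\psi=r_f$ and Part 1, then with $\psi=r_\tau$ and Part 2:
$$G(f)\ge\frac y2\,\bar M-\varepsilon,\qquad G^*\le\Big(1-\frac y2\Big)\bar M+\varepsilon .$$
Eliminating $\bar M$ and using $y/(2-y)\le1/3$ proves the bound. Letting $\theta\to0$ in Theorem 1 proves optimality. ∎

### Proof of Theorem 4

**Part 1.** Fix $0<t\le y/8$. The function $s(z)+(1-t)z$ tends to infinity as $z\to\infty$. It exceeds $s(0)$ for $z<0$, because $-1\in\partial s(0)$. It therefore has a minimizer $\delta\ge0$, and $t-1\in\partial s(\delta)$. By monotonicity of subgradients, we can choose $\tilde t\ge0$ with $-1-\tilde t\in\partial s(-\delta)$.

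In Table 1, take $m_1=t$, $a\in[0,1]$ and
$$\theta=\frac{t\,(1-t-y)}{1-t^2(1+a)}\in(0,t].$$
Then $y/2\le m_3\le y$, $m_2\ge1/4$ and $b,c\in[0,1]$, so the trial is valid.

Consider $f=(\delta,0,0)$. Select the subgradient $t-1$ for the pairs $(1,2)$ and $(1,3)$, the subgradient $-1-\tilde t$ for their reversals, and $-1$ for the remaining pairs. As in the proof of Theorem 1, the resulting subgradient of $L_s$ vanishes if
$$W_{12}\,t=\theta U\qquad\text{and}\qquad W_{13}\,t+W_{31}\,\tilde t=(1-\theta)U .$$
By (7) and $m_2=1-t-y+\theta ta$, the first equation holds for our choice of $\theta$. The second reads
$$m_3\big[(1+ac)\,t+(1-a)(1-c)\,\tilde t\,\big]=(1-\theta)\,a .$$
Both sides are continuous in $a$. At $a=0$, the left side is positive and the right side is zero. At $a=1$, the left side is at most $t$ and the right side is at least $1-t>t$. Hence there is a solution $a\in(0,1)$, for which $f$ minimizes $L_s$.

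Every function of $f$ ties types 2 and 3, so its gain is $0$ or $\pm U/2$. By (8), $G^*\ge U(2-\zeta)/2>0$ with $\zeta\le y+2t$. The ratio is at most $1/(2-y-2t)$, and taking $t$ small proves the claim.

**Part 2.** Let $h=\lfloor f+\xi\rfloor$. For each pair of points, $h-h'$ lies in $\{\lfloor f-f'\rfloor,\lceil f-f'\rceil\}$ and has mean $f-f'$. The hinge loss is affine between consecutive integers, so $\mathbb E_\xi L_s(h)=L_s(f)$.

For integers $j$, $(1-j)_+\ge1-\operatorname{sgn}j$. By (2),
$$L_s(h)\ge\lambda-\mathbb E[w\operatorname{sgn}(h-h')]=\lambda-2G(h).$$
On the other hand, the hinge loss equals $1-z$ on $[-1,1]$. Using the score $\mathbf 1_{\tau>\bar\tau}$ and (3),
$$\inf L_s\le\lambda-\mathbb E(\tau-\bar\tau)_+\le\lambda-G^* .$$
Therefore $2\,\mathbb E_\xi G(h)\ge\lambda-L_s(f)\ge G^*-(L_s(f)-\inf L_s)$.

Letting $y$ and $\epsilon$ tend to zero in Part 1 shows that the fraction $1/2$ cannot be improved. ∎
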